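# Cutting planes for path-bridge and K-C inequalities in postman problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the separation of two families of arc routing inequalities whose configurations can have arbitrarily many parts. For the General Routing Problem and any fixed number of paths, we give a polynomial-time algorithm that cuts off every point violating a path-bridge inequality. The paths may have arbitrary lengths and the bridge may have any number of edges. The cut returned is valid, but need not be a path-bridge inequality. The algorithm also covers the path and star inequalities of the Traveling Salesman Problem with a fixed number of teeth and any number of handles. For the Maximum Benefit Chinese Postman Problem, we prove the conjecture that exact separation of K-C inequalities is NP-hard. Nevertheless, a violating point can be cut off in polynomial time if either $K$ or the size of the bridge is bounded. The same holds for all $p$-connectivity inequalities.

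**Keywords** General routing problem · Maximum benefit Chinese postman problem · Traveling salesman problem · Separation · Extended formulations

**Mathematics Subject Classification** 90C57 · 90C27

## 1 Introduction

This paper is concerned with finding cutting planes for two routing problems on an undirected connected graph $G=(V,E)$. In the General Routing Problem (GRP), a shortest closed walk must visit some required vertices and traverse some required edges. The Rural Postman Problem and the graphical Traveling Salesman Problem (TSP) are special cases. In the Maximum Benefit Chinese Postman Problem (MBCPP), nothing is required except a depot, and the benefit of an edge depends on how often it is traversed.

K-C inequalities were introduced by Corberán and Sanchis [8]. Their configuration consists of a path of vertex sets whose two ends are joined by a bridge of edges. Letchford [18] allowed several paths and obtained the path-bridge inequalities, together with a polynomial separation algorithm for a subclass. These inequalities include the TSP path inequalities of Cornuéjols, Fonlupt and Naddef [9], which Fleischmann [13] extended to star inequalities. In the worst-case comparison of Goemans [14], path inequalities improve the subtour bound by a factor approaching $4/3$, against $8/7$ for clique trees. Three long paths suffice for this.

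Cutting-plane codes such as [6] look for violated K-C and path-bridge inequalities heuristically. Corberán, Plana, Rodríguez-Chía and Sanchis [7] adapted K-C inequalities to the MBCPP and conjectured that separating them is NP-hard. They also introduced $p$-connectivity inequalities, which they likewise separate heuristically.

Several exact results are known for the TSP. The algorithms of Carr [3, 4] are polynomial when the whole configuration has bounded size, and hence do not apply to three paths of unbounded length. Superclasses can be separated for simple combs [12] and, on planar support graphs, for combs [19] and clique trees with a bounded number of handles [5]. Exact comb separation has recently been proved NP-hard [11].

As these superclass results illustrate, a cutting-plane method does not need the violated member of a family itself. We call a procedure a *cutting algorithm* for a family if, given a rational point, it either

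- returns an inequality that is valid for all feasible solutions and is violated by the point, or
- correctly reports that the point satisfies the whole family.

The contributions of this paper are the following.

1. For every fixed $P$, the path-bridge inequalities with $P$ paths and the star inequalities with $P$ teeth have a polynomial cutting algorithm (Theorem 4). There is no restriction on the path lengths, the number of handles, the weights, the bridge or the support graph.
2. Exact separation of the K-C inequalities of the MBCPP is NP-hard, already for $K=4$ and a bridge of two edges (Theorem 6).
3. For every fixed $q$, there is a polynomial cutting algorithm for all connectivity, parity and $p$-connectivity inequalities of the MBCPP, together with the K-C inequalities in which $K$ or the bridge size is at most $q$ (Theorem 9).

The first result combines certificates of Sherali–Adams type [22] with a distinction between small cuts that a solution crosses a few times and those it crosses often. Such a distinction was used by Zenklusen [23] for the path TSP. The main new ingredient is to record, for each handle and tooth, the direction in which the walk first crosses the handle inside the tooth. This divides an inequality of unbounded size into local pieces. The third result uses disjunctive programming [1] and directed components similar to those of Steiner tree relaxations [2].

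Section 2 gives the formulations and two tools. Section 3 treats path-bridge and star inequalities, and Sect. 4 treats the MBCPP. Section 5 contains the conclusions.

## 2 Problem formulations

For disjoint $S,S'\subseteq V$, let $(S:S')$ be the set of edges between them. Put $\delta(S)=(S:V\setminus S)$, and let $E(S)$ be the set of edges inside $S$. We write $x(D)=\sum_{e\in D}x_e$. The expression $[\,\cdot\,]$ equals 1 if the enclosed condition holds and 0 otherwise.

### 2.1 The GRP

Let $E_R$ be the required edges and $V_R$ the required vertices, including the ends of $E_R$. The components of $(V_R,E_R)$ are the *R-sets*. We denote their collection by $\mathcal R$ and assume $|\mathcal R|\ge2$.

Put $\delta_R(S)=\delta(S)\cap E_R$. A set $S$ is *closed* if $\delta_R(S)=\emptyset$, that is, if it splits no R-set. Let $\mathcal R(S)$ be the collection of R-sets contained in $S$.

Deleting one copy of each required edge from a feasible walk leaves a *semitour*. As usual [6], semitours are described as the vectors $x\in\mathbb Z_+^E$ such that $x(\delta(v))\equiv|\delta_R(v)|\pmod 2$ for all $v$, and

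$$x(\delta(S))\ge2\qquad\text{for all closed }S\text{ with }\emptyset\ne\mathcal R(S)\ne\mathcal R.\tag{1}$$

### 2.2 The MBCPP

We follow [7]. Vertex 1 is the depot. A *tour* is a closed walk through the depot, possibly without edges, that uses each edge at most twice. We set $x_e=1$ if $e$ is used and $y_e=1$ if it is used twice. Thus $z=x-y$ indicates the edges used exactly once.

For $F\subseteq D\subseteq E$, put $z^F(D)=z(D\setminus F)+|F|-z(F)$. The trivial, connectivity and parity inequalities are

$$0\le y_e\le x_e\le1\qquad(e\in E),\tag{2}$$

$$(x+y)(\delta(S))\ge2x_e\qquad(1\notin S,\ e\in E(S)),\tag{3}$$

$$z^F(\delta(S))\ge1\qquad(F\subseteq\delta(S),\ |F|\text{ odd}).\tag{4}$$

They can be separated in polynomial time [7, 20].

Let $S_0,\dots,S_p$ partition $V$, and let $\Delta$ be the set of edges between different parts. Choose $e_i\in E(S_i)$ whenever $1\notin S_i$. The *$p$-connectivity inequality* is

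$$\sum_{i=1}^p z(\delta(S_i))+2y(\Delta)\ge2\sum_{i:\,1\notin S_i}x_{e_i}.\tag{5}$$

A *terminal* $\tau$ is an edge or the depot; for the depot we put $x_\tau=1$. Let $M_0,\dots,M_K$, with $K\ge3$, partition $V$. Choose a *bridge* $F\subseteq(M_0:M_K)$ of even size, and put $T=M_1\cup\dots\cup M_{K-1}$. If $1\in T$, we require $|F|\ge2$. For $1\le i\le K-1$, let $\tau_i$ be the depot if $1\in M_i$, and an edge of $E(M_i)$ otherwise.

Put $C_l=M_0\cup\dots\cup M_l$, and now let $\Delta=\bigcup_{i=1}^{K-1}\delta(M_i)$. The *K-C inequality* is

$$z(\delta(T))+\sum_{l=1}^{K-2}z^F(\delta(C_l))+2y(\Delta)\ge2\sum_{i=1}^{K-1}x_{\tau_i}.\tag{6}$$

With all variables on the left, the nonzero coefficient pairs of $(x_e,y_e)$ are as follows.

| Edge | Coefficients |
|---|---|
| in $(M_i:M_j)$, $i<j$, $(i,j)\ne(0,K)$ | $(j-i,\ 2-j+i)$ |
| in $(M_0:M_K)\setminus F$ | $(K-2,\ 2-K)$ |
| in $F$ | $(2-K,\ K-2)$ |
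| $\tau_i$ | $(-2,\ 0)$ |

Thus (6) comprises inequalities (8) and (9) of [7], and (5) is inequality (11) there. All of (2)–(6) are valid for tours [7].

### 2.3 Two tools

A minimum cut with prescribed vertices on each side, whose shore meets a given vertex set with prescribed parity, can be found in polynomial time [15, 16]. We also need the following consequence of known results.

**Theorem 1** *Consider a graph with nonnegative rational capacities and a vertex set $N$. Suppose that every cut separating two vertices of $N$ has capacity at least $\lambda>0$. For fixed $\alpha\ge1$, there are $O(|N|^{2\alpha})$ sets $S\cap N$ such that $\delta(S)$ has capacity at most $\alpha\lambda$. They can be listed in polynomial time.*

*Proof* For the count, scale the capacities to even integers, obtaining an Eulerian multigraph. By Lovász's theorem [21], the vertices outside $N$ can be split off while preserving the edge connectivities between vertices of $N$. Splitting off increases no cut. The count therefore follows from the bound of Karger and Stein [17] on the number of cuts within a factor $\alpha$ of the minimum.

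To list the sets, assign the vertices of $N$ to the two sides one at a time. One minimum cut computation decides whether a partial assignment can be completed. □

## 3 Path-bridge and star inequalities

### 3.1 The inequalities

A path-bridge configuration [18] partitions $V$ into sets $A$ and $Z$, possibly empty, and sets $B^j_i$ for $1\le j\le P$ and $1\le i\le n_j$, where $n_j\ge2$. Each $B_i^j$ is closed and contains an R-set. The number $P+|\delta_R(A)|$ is odd and at least 3.

Put $B_0^j=A$ and $B^j_{n_j+1}=Z$. An edge of $(A:Z)$ has coefficient 1. Any other edge between $B^j_i$ and $B^j_{i'}$ has coefficient $|i-i'|/(n_j-1)$. An edge between inner sets $B^j_i$ and $B^{j'}_{i'}$ of different paths has coefficient

$$\frac1{n_j-1}+\frac1{n_{j'}-1}+\left|\frac{i-1}{n_j-1}-\frac{i'-1}{n_{j'}-1}\right|.$$

The *path-bridge inequality* bounds this linear form from below by $1+\sum_j(n_j+1)/(n_j-1)$.

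We work with a larger family. A *star with $P$ teeth* consists of handles $H_1\subseteq\dots\subseteq H_m$, with repetitions allowed, pairwise disjoint teeth $T_1,\dots,T_P$, and positive integers $\beta_1,\dots,\beta_P$. These must satisfy:

- **(S1)** All the sets $T_j$, $T_j\cap H_1$ and $H_l\setminus H_1$ are closed, and $P+|\delta_R(H_1)|$ is odd.
- **(S2)** Each of $T_j\cap H_1$, $T_j\setminus H_m$ and $V\setminus T_j$ contains an R-set.
- **(S3)** $T_j\cap(H_{l+\beta_j}\setminus H_l)$ contains an R-set for $1\le l\le m-\beta_j$.

Its inequality is

$$\sum_{l=1}^m\big(x(\delta(H_l))-P-1\big)+\sum_{j=1}^P\beta_j\big(x(\delta(T_j))-2\big)\ge0.\tag{7}$$

Given a path-bridge configuration, take

$$m=\prod_j(n_j-1),\quad \beta_j=\frac m{n_j-1},\quad T_j=\bigcup_{i=1}^{n_j}B_i^j,\quad H_l=A\cup\bigcup_j\bigcup_{i=1}^{\lceil l/\beta_j\rceil}B^j_i.$$

An inner set $B_i^j$ lies in $H_l$ exactly when $l>(i-1)\beta_j$. Comparing coefficients shows that (7) is $m$ times the path-bridge inequality.

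When $V_R=V$ and $E_R=\emptyset$, the family (7) contains the star inequalities of [13]. Handle weights become repetitions, and (S3) is the interval condition on the weights.

### 3.2 The linear systems

Fix $P$. Let $x^*\ge0$ satisfy (1), and write $c(S)=x^*(\delta(S))$. Define

$$\mathcal L=\{\mathcal R(S):S\text{ closed},\ c(S)\le4P^2+10P+2\}.$$

Theorem 1, applied after shrinking the R-sets, computes $\mathcal L$ in polynomial time. We construct one linear system $\Sigma(W,r)$ for each $W\in\mathcal L$ and each $r=(r_1,\dots,r_P)\in\mathcal R^P$. Below, $Q$ and $Q'$ range over the members of $\mathcal L$ contained in $W$. These include $\emptyset$ and $W$.

A set $H\subseteq V$ *fits* $Q$ if it contains the R-sets of $Q$, is disjoint from those of $W\setminus Q$, and has $P+|\delta_R(H)|$ odd. If such sets exist, let $H(Q)$ be one minimizing $c(H)$. The parity of $|\delta_R(H)|$ is that of the number of vertices of odd required degree in $H$. Hence $H(Q)$ can be found by the first tool of Sect. 2.3.

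A *coloring* is a map $\kappa:\mathcal R\to\{0,\dots,P\}$ that vanishes outside $W$ and satisfies $\kappa(r_j)\ne j$ for all $j$. Color $j$ will represent the $j$th tooth. Let $\mathcal N$ be the cone of functions of $\kappa$ that are sums of nonnegative functions, each depending on the colors of at most $12P+3$ R-sets.

The unknowns of $\Sigma(W,r)$ are a vector $x\in\mathbb R^E$, numbers $f_{uv}\ge0$ for ordered pairs of distinct R-sets, and functions $a_{Q,j},b_{Q,j}\in\mathcal N$. For $D\subseteq W$, define the function

$$I_j(D)=\sum_{v\in D}\sum_{u\ne v}f_{uv}\,[\kappa(u)\ne j,\ \kappa(v)=j].$$

The constraints are the following.

- **(A)** The vector $f$ is a circulation. In the graph with the R-sets shrunk, the demands $f_{uv}$ can be routed simultaneously within the undirected capacities $x$.
- **(B)** $a_{\emptyset,j}=b_{W,j}=0$ for all $j$.
- **(C)** Whenever $H(Q)$ exists,
$$x(\delta(H(Q)))+P-1-2\sum_{j=1}^P(a_{Q,j}+b_{Q,j})\ \in\ \mathcal N.$$
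- **(D)** For all $Q\subset Q'$, all $t\in Q'\setminus Q$ and all $j$,
$$[\kappa(t)=j]\,\big(I_j(Q'\setminus Q)+a_{Q,j}+b_{Q',j}-1\big)\ \in\ \mathcal N.$$

This is a linear system of polynomial size. Constraint (A) is a multicommodity flow system. A member of $\mathcal N$ is represented by the nonnegative value tables of its summands, one table for each collection of at most $12P+3$ R-sets.

To equate two functions, expand them in the basis of products $\prod_{u\in D}[\kappa(u)=j_u]$, where each $j_u$ is a nonzero color allowed at $u$. Only products with $|D|\le12P+4$ occur, so there are polynomially many equations.

**Theorem 2** *Every semitour $x$ extends to a solution of $\Sigma(W,r)$.*

*Proof* After the R-sets are shrunk, $x$ has even degrees and all R-sets lie in one component. Follow an Euler tour of this component and list the R-sets visited, omitting immediate repetitions. This gives a cyclic sequence $\omega$. Call its consecutive pairs *steps*, and let $f_{uv}$ count the steps from $u$ to $v$. The steps correspond to walks in $G$ that together use each edge $e$ at most $x_e$ times. Thus (A) holds.

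A step *crosses* $Q$ if it joins $Q$ and $W\setminus Q$, in either direction. If $H(Q)$ exists, at most $x(\delta(H(Q)))$ steps cross $Q$. Call $Q$ *crowded* if more than $3P$ steps cross it. In that case put $a_{Q,j}=b_{Q,j}=1$ for all $j$.

Suppose that $Q$ is not crowded. For color $j$, we always read $\omega$ from one fixed occurrence of $r_j$. A *$j$-step* is a step with both ends of color $j$. Define

- $a_{Q,j}(\kappa)=1$ if the first $j$-step crossing $Q$ leaves $Q$;
- $b_{Q,j}(\kappa)=1$ if the first $j$-step crossing $Q$ enters $Q$.

All other values are 0. For a given $Q$, these functions depend only on the colors of the at most $6P$ ends of crossing steps. Hence they belong to $\mathcal N$. No step crosses $\emptyset$ or $W$, so (B) holds.

*Constraint (C).* Put $h=x(\delta(H(Q)))$. If $Q$ is crowded, the function in (C) is the constant $h-3P-1\ge0$.

Otherwise it depends on at most $6P$ colors, and it suffices to prove that it is nonnegative. For a given coloring, let $s$ be the number of colors $j\ge1$ for which some $j$-step crosses $Q$. The value of the function is $h+P-1-2s$, and $h\ge s$. This settles the case $s\le P-1$. If $s=P$, then $h\equiv|\delta_R(H(Q))|\equiv P+1\pmod2$ gives $h\ge P+1$, as required.

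*Constraint (D).* Put $D=Q'\setminus Q$. If $Q$ or $Q'$ is crowded, one of the terms cancels the $-1$ and the claim is immediate.

Otherwise, let $J$ consist of $t$ and the ends of the steps crossing $Q$ or $Q'$. Then $|J|\le12P+1$. Let $\sigma$ be the restriction to $J$ of a coloring that gives $t$ color $j$. By summing over all such $\sigma$, it suffices to show that

$$[\kappa|_J=\sigma]\,\big(I_j(D)+a_{Q,j}+b_{Q',j}-1\big)\in\mathcal N.\tag{8}$$

The values of $a_{Q,j}$ and $b_{Q',j}$ are determined by $\sigma$. If either is 1, then (8) is clear. Assume that both are 0.

We choose a position of $\omega$, depending only on $\sigma$. If some $j$-step crosses $Q$ or $Q'$, choose the tail of the first such step. This tail is not in $Q$, since the step would then leave $Q$ and give $a_{Q,j}=1$. Nor is it in $W\setminus Q'$, since the step would then enter $Q'$ and give $b_{Q',j}=1$. If no such step exists, choose an occurrence of $t$. In both cases the chosen position belongs to $D$, has color $j$, and is preceded by no $j$-step crossing $Q$ or $Q'$.

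Go backwards from this position for as long as the sequence stays in $D$. There are three possibilities.

- (a) We reach the initial position $r_j$, which never has color $j$.
- (b) We meet a step entering $D$ from outside $W$. Its tail has color 0.
- (c) We meet a step entering $D$ from $W\setminus D$. It crosses $Q$ or $Q'$, so $\sigma$ gives one of its ends a color other than $j$.

In each case we obtain a segment $u_0,\dots,u_k$ of $\omega$ with $u_1,\dots,u_k\in D$. Every coloring extending $\sigma$ has $\kappa(u_0)\ne j$ and $\kappa(u_k)=j$. For all these colorings,

$$\sum_{i=1}^k[\kappa(u_{i-1})\ne j,\ \kappa(u_i)=j]-1=\sum_{i=1}^k[\kappa(u_{i-1})=j,\ \kappa(u_i)\ne j].$$

The terms of the left-hand sum occur in $I_j(D)$ with at least the same multiplicity. Thus, on colorings extending $\sigma$, the function $I_j(D)-1$ is a sum of nonnegative functions of two colors. Multiplying by $[\kappa|_J=\sigma]$ proves (8). □

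**Theorem 3** *If $x^*$ extends to a solution of every system $\Sigma(W,r)$, then it satisfies (7) for every star with $P$ teeth.*

*Proof* Fix a star, and let $\Lambda=\{l:c(H_l)<P+1\}$. It suffices to prove

$$\sum_j\beta_j\big(c(T_j)-2\big)\ge\sum_{l\in\Lambda}\big(P+1-c(H_l)\big).\tag{9}$$

If $\Lambda$ is empty, this follows from (1) and (S2). Otherwise, let $H^-$ and $H^+$ be the first and last handles with index in $\Lambda$.

*Choice of the system.* Call $T_j\cap H^-$ and $T_j\setminus H^+$ the *ends* of $T_j$. They are disjoint and closed, and each contains an R-set. An end $L$ is *large* if $c(L)\ge2P+4$, and *small* otherwise. Obtain $T'_j$ from $T_j$ by deleting its large ends, and let $\varepsilon_j\in\{0,1,2\}$ be their number.

When a large end $L$ is deleted from the current set $X\subseteq T_j$, the edges of $(L:X\setminus L)$ all lie in one of $\delta(H^-)$ and $\delta(H^+)$. Therefore

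$$c(X\setminus L)=c(X)-c(L)+2x^*(L:X\setminus L)\le c(X)-2.$$

Consequently,

$$c(T'_j)+2\varepsilon_j\le c(T_j).\tag{10}$$

Let $Y$ be the union of $H^+\setminus H^-$ and all small ends. For $l\in\Lambda$, the set $Y\cap H_l$ is the union of $H_l\setminus H^-$ and the small ends inside $H^-$. These sets are closed. Since $c(H_l\setminus H^-)\le c(H_l)+c(H^-)$, both $c(Y)$ and $c(Y\cap H_l)$ are at most

$$2(P+1)+2P(2P+4)=4P^2+10P+2.$$

Thus $W=\mathcal R(Y)$ and $Q_l=\mathcal R(Y\cap H_l)$ belong to $\mathcal L$. By (S1), $H_l$ fits $Q_l$, so $c(H(Q_l))\le c(H_l)$.

Choose an R-set $r_j$ outside each $T_j$. Give color $j$ to the R-sets in $T'_j$ and color 0 to the remaining ones. This is a coloring, since $T'_j\subseteq Y$. Take a solution of $\Sigma(W,r)$ with $x=x^*$, and evaluate all its functions at this coloring. By (A), the flow entering color class $j$ equals the flow leaving it, and

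$$2I_j(W)\le c(T'_j).\tag{11}$$

*Summation.* Fix $j$ and a residue class modulo $\beta_j$. Let $l_1<\dots<l_s$ be the members of $\Lambda$ in this class, where possibly $s=0$. Consider the $s+1$ successive differences of the chain

$$\emptyset\subseteq Q_{l_1}\subseteq\dots\subseteq Q_{l_s}\subseteq W.$$

Each inner difference contains an R-set of color $j$, by (S3). So do the first and the last, unless the corresponding end was deleted. Hence at least $s+1-\varepsilon_j$ of the differences contain one.

For these differences, (D) gives $I_j(Q'\setminus Q)+a_{Q,j}+b_{Q',j}\ge1$. For the others, the same expression is nonnegative. Adding and using (B), we obtain

$$I_j(W)+\sum_{i=1}^s(a_{Q_{l_i},j}+b_{Q_{l_i},j})\ge s+1-\varepsilon_j.$$

Together with (10) and (11), this yields

$$c(T_j)-2\ge2\sum_{i=1}^s(1-a_{Q_{l_i},j}-b_{Q_{l_i},j}).$$

Now add over the $\beta_j$ residue classes and over $j$:

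$$\sum_j\beta_j(c(T_j)-2)\ge\sum_{l\in\Lambda}\Big(2P-2\sum_j(a_{Q_l,j}+b_{Q_l,j})\Big).$$

By (C), the $l$th term on the right is at least $P+1-c(H(Q_l))\ge P+1-c(H_l)$. This proves (9). □

### 3.3 The cutting algorithm

**Theorem 4** *For every fixed $P$, there is a polynomial-time cutting algorithm for the GRP inequalities (7) with $P$ teeth. In particular, there is one for the path-bridge inequalities with $P$ paths. There is also one for the path, wheelbarrow, bicycle and star inequalities of the TSP with $P$ paths or teeth.*

*Proof* First check nonnegativity and (1), and return a violated inequality if there is one. Otherwise, construct $\mathcal L$ and the polynomially many systems $\Sigma(W,r)$. Test each for feasibility with $x=x^*$.

If one is infeasible, linear programming provides a Farkas certificate. This is an inequality in $x$ alone that is implied by the system and violated by $x^*$. It is valid for all semitours by Theorem 2. If all systems are feasible, Theorem 3 applies.

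For the TSP, take $V_R=V$ and $E_R=\emptyset$. Every Hamiltonian cycle is then a semitour. □

**Note** The number of paths is the only parameter that is fixed. The weights $\beta_j$ and the number of handles never enter the algorithm, and the teeth need not have small cuts. The running time is $|V|^{O(P^2)}$ times a polynomial in the input size.

## 4 K-C inequalities for the MBCPP

The algorithm above relies on (1). In the MBCPP, the connectivity requirements are themselves variables, and the two traversals of an edge have different coefficients. A different argument is therefore needed.

### 4.1 Exact separation

Let $G_0$ consist of five disjoint copies of the complete graph on four vertices, called *blocks* and numbered $0,\dots,4$, together with the following edges. Choose two vertices $u_i,v_i$ in block $i$. For $0\le i\le3$, add *link* $i$, consisting of $u_iu_{i+1}$ and $v_iv_{i+1}$. Finally, add $F_0=\{u_0u_4,v_0v_4\}$.

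The depot is $u_0$. Put $e_i=u_iv_i$ for $i=1,2,3$, and let $L$ be the union of the links. The blocks define the K-C inequality

$$(x+y)(L)-2(x-y)(F_0)-2\sum_{i=1}^3x_{e_i}\ge-4.\tag{12}$$

Let $\mathcal T$ be the set of tours of $G_0$ that satisfy (12) with equality. The next statement is an instance of the facet theorem [7, Theorem 11]. We include a proof, as none is given there.

**Theorem 5** *A linear function that is constant on $\mathcal T$ is a multiple of the left-hand side of (12).*

*Proof* Consider the following patterns outside the blocks.

- (a) Both edges of $F_0$ are used once. One link is unused, and each other link is traversed twice in total.
- (b) Both edges of $F_0$ are used once. One of blocks 1, 2, 3 and its two links are omitted. Each other link is traversed twice in total.
- (c) Each link is traversed once. One edge of $F_0$ is used once, and the other zero or two times.

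Each pattern extends to a member of $\mathcal T$: in each visited block, correct the parities with single edges and double the remaining edges. Let $\alpha_e$ and $\gamma_e$ be the contributions of $e$ to the given function when it is used once and twice, respectively.

In such a tour, exchange single and double use along a cycle within a block. The tour remains in $\mathcal T$. Hence the numbers $\pm(\alpha_e-\gamma_e)$, with signs determined by the initial tour, sum to zero over every cycle of the block. Add the equations of the two triangles through $e$ and subtract that of their symmetric difference. This gives $\alpha_e=\gamma_e$. A block edge other than $e_1,e_2,e_3$ can be made double and then deleted, so it has $\alpha_e=\gamma_e=0$.

By (c), the two edges of a link have the same $\alpha_e$, and $\gamma_e=0$ on $F_0$. By (a), all link edges have a common value $\alpha_e=\mu$, and $\gamma_e=2\mu$. Comparing (a) with (b) gives $\alpha_{e_i}=-2\mu$. Comparing (a) with (c) gives $\alpha_e=-2\mu$ on $F_0$. These are the values for $\mu$ times the left-hand side of (12). □

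**Theorem 6** *It is NP-complete to decide whether a rational point violates a K-C inequality (6). This holds even if $G$ is complete and the point satisfies (2)–(5) and all inequalities (6) with $(K,|F|)\ne(4,2)$.*

*Proof* Membership in NP is clear. We reduce from the three-terminal cut problem, which is NP-complete [10]. Given a connected graph $G_1$, three of its vertices and an integer $k\ge1$, it asks whether these vertices can be pairwise separated by deleting at most $k$ edges.

Replacing each edge by two paths of length two, and doubling $k$, allows us to assume that $G_1$ is Eulerian. Identify its three distinguished vertices with $u_0,u_2,u_4$. Let $G$ be the complete graph on the resulting $\nu$ vertices of $G_0\cup G_1$.

Define three vectors, with value zero on all other edges:

- $t^0$ is the average of the tours in $\mathcal T$.
- $t^1$ is a tour in $\mathcal T$ of pattern (a), together with one traversal of every edge of $G_1$. This is a tour of $G$.
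- $t^2$ is a tour of $G_0$ that uses all block edges, and uses each edge of $L\cup F_0$ once. Its slack in (12) is 2.

Put

$$\eta=\frac1{2|\mathcal T|\nu^3},\qquad \epsilon=\frac{2\eta}{2k+1},\qquad t^*=t^0+\epsilon(t^1-t^0)-\eta(t^2-t^0).$$

Since $|\mathcal T|$ is a constant, $t^*$ can be computed in polynomial time.

Suppose that $t^*$ violates one of (2)–(6), and let $s(\cdot)$ be the slack of that inequality. On tours, $s$ takes integer values between 0 and $2\nu^3$. Moreover,

$$s(t^*)=(1-\epsilon+\eta)s(t^0)+\epsilon s(t^1)-\eta s(t^2).$$

If some member of $\mathcal T$ had positive slack, then $s(t^0)\ge1/|\mathcal T|$. As $\epsilon<\eta$, this would give $s(t^*)\ge0$. Hence the inequality is tight on $\mathcal T$. By Theorem 5, its restriction to $G_0$ is $\mu$ times (12), including the right-hand side. Since $s(t^2)=2\mu$ and $s(t^*)<0$, we have $\mu>0$.

The inequality thus has both coefficient pairs $(-2\mu,0)$ and $(-2\mu,2\mu)$. None of (2)–(5) has both, so it is a K-C inequality. The table in Sect. 2.2 now gives $\mu=1$, $K=4$ and $F_0\subseteq F$. All three terminals are edges, so the right-hand side is $-2|F|=-4$. Hence $F=F_0$.

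The path $u_0,\dots,u_4$ joins $M_0$ and $M_4$, and its edges have coefficients $(1,1)$. After reversing the partition if necessary, we therefore have $u_i\in M_i$ for all $i$.

Write $\pi(v)=i$ for $v\in M_i$. Put $\ell(i,j)=|i-j|$, except that $\ell(0,4)=\ell(4,0)=2$. Then

$$s(t^*)=\epsilon\Big(\sum_{uv\in E(G_1)}\ell(\pi(u),\pi(v))-2k-1\Big).\tag{13}$$

Thus the sum in (13) is at most $2k$.

With probability $1/2$, change all labels 1 to 0 and all labels 3 to 4. Otherwise, change both labels to 2. For every pair of labels, the expected value of $\ell$ does not increase. Distinct labels in $\{0,2,4\}$ are at distance 2. One of the two outcomes is therefore a three-terminal cut with at most $k$ edges.

Conversely, given such a cut, add its three sides to blocks 0, 2 and 4. The resulting K-C inequality extends (12), and its slack (13) is negative. □

### 4.2 An extended formulation

For $U\subseteq V$, we define a polytope $\Pi(U)$. It models the decomposition of the singly used edges into trails, each stored in a *slot*.

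For each $v\notin U$ there is one slot whose only end is $v$. For each unordered pair $u,u'\in U$, possibly with $u=u'$, there are $|E|$ slots with ends $u,u'$. A slot with two distinct ends is *open*.

Let $G_U$ be the multigraph on $U$ whose edges are $E(U)$ and the open slots. Let $\mathcal C_U$ be the set of vectors on its edges that have entries in $[0,1]$ and satisfy the parity inequalities (4), written for $G_U$.

Besides $(x,y)$ satisfying (2), the polytope $\Pi(U)$ has the following variables in $[0,1]$:

- $\vec y_{uv}$ and $\vec y_{vu}$, with sum $y_{uv}$, for each edge $uv$;
- a vector $w^g$ supported on $E\setminus E(U)$ for each slot $g$, with $\sum_gw^g=z$ on those edges;
- a number $n_g$ for each open slot $g$;
- a number $\lambda^\tau_g(v)$ for each terminal $\tau$, slot $g$ and vertex $v$;
- a number $\rho$.

Write $\lambda^\tau_g(S)=\sum_{v\in S}\lambda_g^\tau(v)$, and let $\delta^-(M)$ be the set of arcs entering $M$. The remaining constraints are as follows.

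- **(E)** $w^g(\delta(S))\ge n_g$ if $S$ separates the ends of the open slot $g$.
- **(F)** $w^g(\delta(S))\ge2\lambda_g^\tau(S)$ if $S$ contains no end of $g$.
- **(G)** For every terminal $\tau$ and every $M\subseteq V\setminus U$ containing it,
$$\vec y(\delta^-(M))+\sum_{g\text{ with no end in }M}\lambda^\tau_g(M)+\rho\,[1\in M]\ge x_\tau.$$
- **(H)** For every terminal $\tau$, the vector $(z|_{E(U)},n)$ is a convex combination of the zero vector with weight $\rho$, one point $\xi^g\in\mathcal C_U$ with $\xi^g_g=1$ and weight $\lambda_g^\tau(V)$ for each open slot $g$, and one further point of $\mathcal C_U$.

Constraint (H) becomes linear when each point multiplied by its weight is taken as a variable [1]. It can then be separated using [20]. Constraints (E)–(G) are separated by minimum cuts. By the equivalence of separation and optimization [16], we can optimize over $\Pi(U)$ in polynomial time. Hence we can also separate over its projection onto $(x,y)$.

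**Theorem 7** *Every tour belongs to the projection of $\Pi(U)$.*

*Proof* Consider the components formed by the singly used edges on the visited vertices. They are Eulerian, possibly trivial. If some component meets $U$, put $\rho=0$ and call all such components *roots*. Otherwise, put $\rho=1$ and take the component of the depot as the only root.

The doubly used edges connect the components. Choose among them a spanning forest on the components, with one root in each tree. Orient it away from the roots, and orient the other double edges arbitrarily. This defines $\vec y$.

Store the edges of a non-root component in the slot of the vertex at which the forest enters it. If $\rho=1$, store the root in the slot of the depot.

For a component meeting $U$, cut an Euler tour at every visit to $U$. Each resulting trail is either one edge of $E(U)$ or contains no such edge. Store each trail of the second kind in a separate slot with the same ends.

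Let $w^g$ be the incidence vector of the contents of $g$, and let $n_g$ indicate whether $g$ is occupied. Then (E) holds. Moreover, $(z|_{E(U)},n)$ is the incidence vector of a subgraph of $G_U$ with even degrees, so it lies in $\mathcal C_U$.

If $x_\tau=0$, put $\lambda^\tau=0$. Otherwise, follow the forest from a root to a vertex of $\tau$. This gives a route starting in $U$, or at the depot if $\rho=1$. It consists of forest arcs and at most one move within each component. Such a move follows one stored trail from an end of its slot $g$ to a vertex $v$. In a root meeting $U$, we achieve this by starting at an end of a trail through the exit vertex, or at the exit vertex itself if it lies in $U$. Put $\lambda_g^\tau(v)=1$ for these moves, and 0 elsewhere.

Each slot is used by at most one move. A trail with its ends outside $S$ that visits $S$ crosses $\delta(S)$ at least twice. This proves (F).

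The route enters any set $M$ in (G), unless it starts there. The latter is possible only if $\rho=1$ and $1\in M$. The first arc or move ending in $M$ contributes 1 to (G), because a slot either has a single end or has all its ends in $U$. This proves (G).

Finally, the route uses at most one open slot, and that slot is occupied. If $\rho=1$, it uses none and $(z|_{E(U)},n)=0$. Thus (H) holds with a single point of weight 1. □

**Theorem 8** *Every point of $\Pi(\emptyset)$ satisfies all inequalities (5). Every point of $\Pi(U)$ satisfies each inequality (6) for which $F\subseteq E(U)$ and $U\subseteq M_0\cup M_K$.*

*Proof* For (5), add (G) for $M=S_i$ and $\tau=e_i$ over the parts not containing the depot. The $\vec y$ terms total at most $y(\Delta)$.

Consider a slot $g$ whose end lies in $S_j$. Bound its term for $i\notin\{0,j\}$ by applying (F) to $S_i$. If $j\ne0$, bound its term for $i=0$ by applying (F) to $V\setminus S_j$. Its total contribution is then at most $\frac12\sum_{i=1}^pw^g(\delta(S_i))$. Summing over the slots gives (5).

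For (6), adding (G) for $M_1,\dots,M_{K-1}$ gives

$$2y(\Delta)+2\sum_g\ \sum_{i:\,g\text{ has no end in }M_i}\lambda_g^{\tau_i}(M_i)+2\rho\,[1\in T]\ge2\sum_{i=1}^{K-1}x_{\tau_i}.\tag{14}$$

First consider a slot $g$ with all its ends in one part $M_j$. Assign a cut to each $i\in\{1,\dots,K-1\}\setminus\{j\}$: use $\delta(C_{i-1})$ if $i>j$, and $\delta(C_i)$ if $i<j$. Replace $\delta(C_0)$ and $\delta(C_{K-1})$ by $\delta(T)$. At most one of these two occurs, since they require $j=0$ and $j=K$, respectively.

Each of the $K-1$ cuts in (6) is assigned at most once, and the cut assigned to $i$ separates $M_i$ from the ends of $g$. By (F), the contribution of $g$ to (14) is at most

$$w^g(\delta(T))+\sum_{l=1}^{K-2}w^g(\delta(C_l)).\tag{15}$$

The remaining slots have one end in $U\cap M_0$ and the other in $U\cap M_K$. Let $\Gamma$ be their set, and put $D=(U\cap M_0:U\cap M_K)$. Then $D\cup\Gamma$ is a cut of $G_U$, and $F\subseteq D$.

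Consider the affine function $\xi\mapsto\xi^F(D)+\xi(\Gamma)$. It is nonnegative on $\mathcal C_U$ and equals $|F|$ at zero. If $\xi\in\mathcal C_U$ and $\xi_g=1$ for some $g\in\Gamma$, its value is at least 2, by the parity inequality for $F\cup\{g\}$. Apply (H) to $\tau_l$ and then use (E). For $1\le l\le K-2$, we obtain

$$2\sum_{g\in\Gamma}\lambda_g^{\tau_l}(M_l)+|F|\rho\le z^F(D)+n(\Gamma)\le z^F(D)+\sum_{g\in\Gamma}w^g(\delta(C_l)).\tag{16}$$

For the last part, (F) gives

$$2\sum_{g\in\Gamma}\lambda_g^{\tau_{K-1}}(M_{K-1})\le\sum_{g\in\Gamma}w^g(\delta(T)).\tag{17}$$

We have $\delta(C_l)\cap E(U)=D$ and $\delta(T)\cap E(U)=\emptyset$. Hence the bounds (15)–(17) add up to

$$z(\delta(T))+\sum_{l=1}^{K-2}z^F(\delta(C_l)).$$

Also, $(K-2)|F|\ge2[1\in T]$ by the definition of a K-C inequality. Substitution in (14) proves (6). □

### 4.3 The cutting algorithm

**Theorem 9** *For every fixed $q$, there is a polynomial-time cutting algorithm for the family consisting of (2)–(5) and all K-C inequalities (6) with $\min\{K,|F|\}\le q$.*

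*Proof* Assume $q\ge3$ without loss of generality. First separate (2)–(4), and suppose that the given point $(x^*,y^*)$ satisfies them. We then separate over the projection of $\Pi(U)$ for polynomially many sets $U$. Any inequality returned is valid by Theorem 7. By Theorem 8, it suffices to include $U=\emptyset$ and a suitable $U$ for each violated K-C inequality in the family.

To cover $|F|\le q$, try the set of ends of every collection of at most $q$ edges.

Now consider a violated inequality with $K\le q$. Every term on the left of (6) is nonnegative, and the right-hand side is at most $2(K-1)$. Hence

$$(x^*+y^*)(\delta(T))<2q,\qquad |F|-z^*(F)<\frac{2(K-1)}{K-2}\le4.$$

The second bound shows that at most seven edges of $F$ have $x_e^*<1/2$.

Let $N$ consist of the depot and the ends of all edges with $x^*_e\ge1/2$. Every cut separating two vertices of $N$ has $(x^*+y^*)$-capacity at least $1/2$. Indeed, the side without the depot contains an end of such an edge. Either that edge crosses the cut, or (3) applies to it.

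Theorem 1 therefore lists polynomially many candidates for $N\cap T$. For each candidate, try as $U$ its complement in $N$ together with the ends of any collection of at most seven edges. One of these sets satisfies $F\subseteq E(U)$ and $U\subseteq M_0\cup M_K$. □

**Note** Theorem 9 with $q=4$ covers the instances of Theorem 6. There is no conflict, because a cutting algorithm may also cut off a point that satisfies every K-C inequality.

## 5 Conclusions

For any fixed number of paths or teeth, a point violating a path-bridge or star inequality can be cut off in polynomial time, regardless of the size of the configuration. For the MBCPP, exact K-C separation is NP-hard, as conjectured in [7]. A violating point can still be cut off in polynomial time when $K$ or the bridge size is bounded, and no such restriction is needed for $p$-connectivity inequalities.

The running times have large exponents, and the algorithms have not been tested computationally. We have not determined whether a polynomial cutting algorithm exists for the K-C inequalities of the MBCPP when both $K$ and $|F|$ are unbounded.

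## References

1. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
2. Byrka, J., Grandoni, F., Rothvoß, T., Sanità, L.: Steiner tree approximation via iterative randomized rounding. J. ACM **60**, Article 6 (2013)
3. Carr, R.: Separating clique trees and bipartition inequalities having a fixed number of handles and teeth in polynomial time. Math. Oper. Res. **22**, 257–265 (1997)
4. Carr, R.: Separation algorithms for classes of STSP inequalities arising from a new STSP relaxation. Math. Oper. Res. **29**, 80–91 (2004)
5. Cook, W., Espinoza, D., Goycoolea, M.: Generalized domino-parity inequalities for the symmetric traveling salesman problem. Math. Oper. Res. **35**, 479–493 (2010)
6. Corberán, Á., Letchford, A.N., Sanchis, J.M.: A cutting plane algorithm for the general routing problem. Math. Program. **90**, 291–316 (2001)
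7. Corberán, Á., Plana, I., Rodríguez-Chía, A.M., Sanchis, J.M.: A branch-and-cut algorithm for the maximum benefit Chinese postman problem. Math. Program. **141**, 21–48 (2013)
8. Corberán, Á., Sanchis, J.M.: A polyhedral approach to the rural postman problem. Eur. J. Oper. Res. **79**, 95–114 (1994)
9. Cornuéjols, G., Fonlupt, J., Naddef, D.: The traveling salesman problem on a graph and some related integer polyhedra. Math. Program. **33**, 1–27 (1985)
10. Dahlhaus, E., Johnson, D.S., Papadimitriou, C.H., Seymour, P.D., Yannakakis, M.: The complexity of multiterminal cuts. SIAM J. Comput. **23**, 864–894 (1994)
11. Finet, Y., Drouin-Touchette, V.: Separating comb inequalities is NP-hard. arXiv:2610.09065 (2026)
12. Fleischer, L.K., Letchford, A.N., Lodi, A.: Polynomial-time separation of a superclass of simple comb inequalities. Math. Oper. Res. **31**, 696–713 (2006)
13. Fleischmann, B.: A new class of cutting planes for the symmetric travelling salesman problem. Math. Program. **40**, 225–246 (1988)
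14. Goemans, M.X.: Worst-case comparison of valid inequalities for the TSP. Math. Program. **69**, 335–349 (1995)
15. Goemans, M.X., Ramakrishnan, V.S.: Minimizing submodular functions over families of sets. Combinatorica **15**, 499–513 (1995)
16. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
17. Karger, D.R., Stein, C.: A new approach to the minimum cut problem. J. ACM **43**, 601–640 (1996)
18. Letchford, A.N.: New inequalities for the general routing problem. Eur. J. Oper. Res. **96**, 317–322 (1997)
19. Letchford, A.N.: Separating a superclass of comb inequalities in planar graphs. Math. Oper. Res. **25**, 443–454 (2000)
20. Letchford, A.N., Reinelt, G., Theis, D.O.: Odd minimum cut sets and b-matchings revisited. SIAM J. Discrete Math. **22**, 1480–1487 (2008)
21. Lovász, L.: On some connectivity properties of Eulerian graphs. Acta Math. Acad. Sci. Hungar. **28**, 129–138 (1976)
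22. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
23. Zenklusen, R.: A 1.5-approximation for path TSP. In: Proceedings of SODA 2019, pp. 1539–1549 (2019)
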